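\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\barx}{\bar{x}}
\newcommand{\bary}{\bar{y}}
\newcommand{\hatb}{\hat{\beta}}

\title{One Martingale Suffices: \\ A Short Proof that Gaming Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

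\maketitle

\begin{abstract}
We revisit a model of online regression in which a learner periodically refits by least squares, while agents spend a budget on whichever feature raises their score the most. Bechavod, Ligett, Wu, and Ziani proved that, even when the original features are linearly dependent, such a learner i) recovers the true coefficient of every feature that agents modify, and ii) recovers all coefficients if she chooses suitably among least-squares solutions. We give a short proof of both statements. It applies the Azuma--Hoeffding inequality to the entries of a single martingale, and the rest is elementary linear algebra. The resulting guarantees are slightly stronger than the original ones: they hold in all epochs at once, and the required epoch size is smaller by a factor of the dimension.
\end{abstract}

\section{Introduction}

People who are scored by a published rule have a reason to change the features that the rule rewards. When these changes are real, they are also informative. Two features may have moved together throughout the historical record, but once agents invest in just one of them, the learner can see whether the label follows.

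Bechavod, Ligett, Wu, and Ziani~\cite{BLWZ} turned this observation into a guarantee for repeated least-squares regression. Their main result has two parts. The first says that every least-squares solution is accurate on the features modified so far. The second says that a particular choice among least-squares solutions leads to an accurate estimate of all $d$ coefficients after $d$ updates. Two things make the analysis delicate: the data depend on the learner's earlier estimates, and they may span only a proper subspace, which is itself random.

The original proof splits each observation into an unmodified feature vector and a modification. It then runs four concentration arguments: for the unmodified features, for the modifications, for the cross terms between the two, and for the noise. The first two give lower bounds on different subspaces, which are reconciled by a compactness lemma and a case analysis. The second part of the result requires a further union bound over updates.

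The goal of this paper is to prove both parts with less. The idea is to take conditional expectations \emph{before} looking at the pieces of an observation. In conditional expectation, the cross terms vanish and the modifications contribute a diagonal matrix. The sum of the conditional second moments therefore dominates the covariance of the unmodified features plus a coordinate projection, suitably scaled, and the range of this last matrix contains all of the data. This comparison involves no probability of failure. It remains only to say that the coefficients of the normal equations are close to their conditional expectations, entry by entry. That statement mentions no subspace, so it does not matter that the relevant subspace is random. It also holds at all times simultaneously, so the second part of the result follows with no further probability.

We use nothing from~\cite{BLWZ} as a black box. Our only outside tool is the scalar Azuma--Hoeffding inequality, a form of which the original proof also uses. The complete proofs are in Appendices~\ref{app:recovery} and~\ref{app:ties}.

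\section{Related Work}

Work on strategic classification asks how to predict well when inputs respond to the predictor~\cite{HMPW}, and how to steer those responses toward real improvement~\cite{KR}. The latter task is tied to causal inference in~\cite{MMH}. For linear models with quadratic costs,~\cite{SEA} estimate the true coefficients by choosing decision rules that induce informative responses, and~\cite{HNSHW} handle confounding by treating the posted rules as instruments. Re-training under model-dependent distributions is studied in~\cite{PZMH} and, more recently, in~\cite{Hardt26}. These papers concern other models, and we know of no proof of the theorems of~\cite{BLWZ} besides the original one.

Another line of work studies regression on adaptively collected data. The bounds of~\cite{LW} and~\cite{APS} are expressed through the empirical Gram matrix, so applying them here would still require a separate analysis of that matrix. The device we use comes from sparse regression. Transferring an eigenvalue condition between two matrices that are close entry by entry is standard there~\cite{vdGB}, and~\cite{OIZ} deal with adaptive sampling in bandits by comparing the empirical Gram matrix with its conditional counterpart. We claim no novelty for this device.

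Closest to this paper is, of course,~\cite{BLWZ}. The model, both algorithms, and the form of both theorems are theirs. We also keep three of their ideas: projecting the normal equations onto the subspace $\cV_\tau$ defined below, observing that a modified feature is the choice of an entire type of agents for an entire epoch, and using a solution of large norm to force a new modification. Our contribution is the shorter route between these ideas, through the matrix inequality~\eqref{eq:compensator}.

\section{Model}\label{sec:model}

We work in the setting of~\cite{BLWZ}. An unknown vector $\beta^*\in[-1,1]^d$ determines the labels. Agent $t$ has unmodified features $x_t\in[-1,1]^d$ with mean $0$ and covariance $\Sigma$, which may be singular, and label noise $\varepsilon_t$ with $|\varepsilon_t|\le\sigma$ and $\E[\varepsilon_t\mid x_t]=0$. He also has a \emph{type}, drawn from a distribution $\C$ with finite support. Type $i$ has probability $\pi^i>0$, budget $B^i>0$, and cost $c^i(k)>0$ per unit of change in feature $k$. The draws of round $t$ are independent of the past, and each of $x_t$ and $\varepsilon_t$ is independent of the type. The agent sees the posted regression vector and chooses a modification $\Delta_t$, after which the learner receives
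\[
\barx_t=x_t+\Delta_t,\qquad \bary_t=\barx_t^\top\beta^*+\varepsilon_t.
\]

\paragraph{Best responses.} Facing $\hatb$, an agent of type $i$ maximizes his score by spending his whole budget on one feature $k$ that maximizes $|\hatb(k)|/c^i(k)$. With $e_k$ the $k$-th standard basis vector,\footnote{We take $\sgn(0)=1$, so that every agent modifies a feature. If agents facing $\hatb=0$ do nothing instead, our proofs are unchanged, except that starting from $\hatb_0=0$ wastes one epoch in Theorem~\ref{thm:ties}.}
\[
\Delta_t=\sgn(\hatb(k))\,\frac{B^i}{c^i(k)}\,e_k.
\]
Ties are resolved by a rule fixed at the start of each epoch, so agents of the same type in the same epoch make the same modification. We write $D_\tau$ for the set of features modified in rounds $1,\dots,\tau$.

\paragraph{Re-training in epochs.} Epochs consist of $n$ rounds, and epoch $E\ge1$ ends at time $\tau(E)=En$. The learner follows Algorithm~\ref{alg:dynamics}, in which
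\[
LSE(\tau)=\argmin_{\beta\in\reals^d}\sum_{t\le\tau}\left(\barx_t^\top\beta-\bary_t\right)^2.
\]

\begin{algorithm}[ht]
Start from an arbitrary $\hatb_0$.\\
\For{$E=1,2,\dots$}{
Post $\hatb_{E-1}$ to the next $n$ agents and record their pairs $(\barx_t,\bary_t)$.\\
Let $\hatb_E$ be an element of $LSE(\tau(E))$.
}
\caption{Least-Squares Re-Training~\cite{BLWZ}}\label{alg:dynamics}
\end{algorithm}

\paragraph{The subspace of the data.} For $D\subseteq[d]$, let $P_D=\sum_{k\in D}e_ke_k^\top$. Define the increasing sequence of subspaces
\[
\cV_\tau=\range(\Sigma)+\range(P_{D_\tau}).
\]
Every $u\in\ker\Sigma$ has $\E[(u^\top x_t)^2]=0$, so $x_t\in\range(\Sigma)$ almost surely. Hence $\barx_1,\dots,\barx_\tau\in\cV_\tau$.

\paragraph{Constants.} Let
\[
R=1+\max_{i,k}\frac{B^i}{c^i(k)},\qquad
\rho=\min_{i,k}\pi^i\left(\frac{B^i}{c^i(k)}\right)^2,\qquad
\gamma=1+\max_{i,j,k}\frac{c^i(j)}{c^i(k)},
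\]
and set $K=4R\sigma$ and $\kappa=4R^2$. Let $\lambda>0$ be the smallest positive eigenvalue occurring among the finitely many matrices $\Sigma+\rho P_D$, $D\subseteq[d]$. These constants depend only on $\sigma$, $\C$ and $\Sigma$. The range of a sum of positive semidefinite matrices is the sum of their ranges, so
\begin{equation}\label{eq:lambda}
z^\top(\Sigma+\rho P_{D_\tau})z\ge\lambda\|z\|_2^2\qquad\text{for all }z\in\cV_\tau.
\end{equation}

\paragraph{An example.} Our convention on the agents' ties is implicit in the proof of~\cite{BLWZ}, where a modified feature is modified with probability at least $\pi^i$ throughout some epoch. Some such convention is needed for either theorem to be true:

\begin{example}
Let $d=2$, $\beta^*=(1,0)$, $x_t=0$, and $\varepsilon_t=\pm1/4$ with equal probability. Let all costs and budgets be $1$, and let $\hatb_0=(1,1)$ and $n\ge2$. Suppose the first agent resolves his tie in favor of feature $2$, and the rest of the epoch in favor of feature $1$. Then $\hatb_E(1)\ge3/4$ and $\hatb_E(2)=\varepsilon_1$ for all $E\ge1$, since nobody modifies feature $2$ again. The error on feature $2$ is $1/4$, however large $n$ is.
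\end{example}

Ties broken independently and uniformly at random cause no such problem: our proofs then apply with $\rho/d$ in place of $\rho$.

\section{Recovery of the Modified Features}

We begin with the guarantee that holds no matter which least-squares solutions the learner posts. We state it on all of $\cV_{\tau(E)}$ and for all epochs at once, which is the form needed in Section~\ref{sec:ties}.

\begin{theorem}[Simultaneous $\ell_2$ Recovery]\label{thm:recovery}
Fix a horizon $T$ and $\delta\in(0,1)$, and suppose that $n\ge\frac{\kappa d}{\lambda}\sqrt{T\log(2d/\delta)}$. With probability at least $1-\delta$, for every epoch $E$ with $\tau(E)\le T$, the orthogonal projection $z_E$ of $\hatb_E-\beta^*$ onto $\cV_{\tau(E)}$ satisfies
\[
\sqrt{\sum_{k\in D_{\tau(E)}}\left(\hatb_E(k)-\beta^*(k)\right)^2}\;\le\;\|z_E\|_2\;\le\;r,
\qquad\text{where } r=\frac{K\sqrt{dT\log(2d/\delta)}}{\lambda n}.
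\]
\end{theorem}

Theorem~4.1 of~\cite{BLWZ} (we use the numbering of the arXiv version) concerns one epoch $E$. It assumes $n\ge\frac{\kappa d^2}{\lambda}\sqrt{\tau(E)\log(12d/\delta)}$ and bounds the left-hand side by $K\sqrt{d\tau(E)\log(4d/\delta)}/(\lambda n)$, for some constants $K,\kappa$ and $\lambda>0$ determined by $\sigma,\C,\Sigma$. It follows from Theorem~\ref{thm:recovery} by taking $T=\tau(E)$.

\begin{proof}[Proof sketch for Theorem~\ref{thm:recovery}]
The details are in Appendix~\ref{app:recovery}. The normal equations read $Gz_E=g$, where $G=\sum_t\barx_t\barx_t^\top$ and $g=\sum_t\varepsilon_t\barx_t$. Replacing each summand by its expectation given the past turns $g$ into $0$, and $G$ into a matrix $M\succeq n(\Sigma+\rho P_{D_{\tau(E)}})$. The difference $(G-M,\,g)$ is a martingale, so its entries are of order $\sqrt{T\log(2d/\delta)}$. The theorem follows by comparing the two sides of $Mz_E=(M-G)z_E+g$.
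\end{proof}

\begin{remark}
Our definition of $\lambda$ does not conceal a loss. The original proof uses a constant $\theta>0$ such that, for every $D$ and every unit vector $z\in\range(\Sigma)+\range(P_D)$, the lengths $a,b$ of the projections of $z$ onto the two summands satisfy $a+b\ge\theta$. Let $m$ be the smallest of $\rho$ and the positive eigenvalues of $\Sigma$. Then $z^\top(\Sigma+\rho P_D)z\ge m(a^2+b^2)\ge m\theta^2/2$, so $\lambda\ge m\theta^2/2$. This is the value that the case analysis of~\cite{BLWZ} yields. (The formula displayed there has $\theta$ in place of $\theta^2$, but $\theta$ enters that argument through a squared norm.)
\end{remark}

\section{Full Recovery via Tie-Breaking}\label{sec:ties}

We now let the learner choose within $LSE(\tau(E))$ according to Algorithm~\ref{alg:ties}. The added vector $v$ is orthogonal to every observation, so the output is still a least-squares solution.

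\begin{algorithm}[ht]
Let $\cU=\spn(\barx_1,\dots,\barx_{\tau(E)})$, and let $\beta_E$ be the shortest vector in $LSE(\tau(E))$.\\
\eIf{$\cU=\reals^d$}{
Return $\hatb_E=\beta_E$.
}{
Let $v$ be the sum of an orthonormal basis of $\cU^\perp$, scaled to length $1$.\\
Return $\hatb_E=\beta_E+\alpha v$.
}
\caption{The Learner's Tie-Breaking Rule with Parameter $\alpha$~\cite{BLWZ}}\label{alg:ties}
\end{algorithm}

The original argument concludes by asserting that every feature is eventually modified. This can fail, because the rule stops exploring as soon as the observations span $\reals^d$:

\begin{example}
Let $x_t$ be uniform on $[-1,1]^2$, let the labels be noiseless, and let $\hatb_0=\beta^*=(1,0)$ and $n\ge2$. The first two observations almost surely span $\reals^2$. Hence $\hatb_E=\beta^*$ for all $E$, and no agent ever modifies feature $2$.
\end{example}

The recovery guarantee is unaffected. All that it needs is $\cV_{\tau(d)}=\reals^d$, and this is what we prove.

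\begin{theorem}[Full Recovery under Algorithm~\ref{alg:ties}]\label{thm:ties}
Let $T$, $\delta$, $n$ and $r$ be as in Theorem~\ref{thm:recovery}, with $T\ge dn$. Suppose the learner uses Algorithm~\ref{alg:ties} with $\alpha\ge\gamma\sqrt d\,(1+r)$. With probability at least $1-\delta$,
\[
\|\hatb_E-\beta^*\|_2\le r\qquad\text{for every epoch $E$ with }d\le E\le T/n.
\]
\end{theorem}

To compare with Theorem~5.2 of~\cite{BLWZ}, put $r'=K\sqrt{2dT\log(8d/\delta)}/(\lambda n)$. That theorem assumes $T\ge dn$, $n\ge\frac{\kappa d^2}{\lambda}\sqrt{2T\log(24d/\delta)}$ and $\alpha\ge\gamma\sqrt d\,(1+r')$, and concludes that $\|\hatb_{T/n}-\beta^*\|_2\le r'$ with probability at least $1-\delta$. Since $r\le r'$, its hypotheses imply ours and our conclusion implies its conclusion.

\begin{proof}[Proof sketch for Theorem~\ref{thm:ties}]
The details are in Appendix~\ref{app:ties}. By Theorem~\ref{thm:recovery}, every feature modified so far has weight at most $1+r$ in absolute value. As long as $\cV_{\tau(E)}\ne\reals^d$, some feature has weight at least $\alpha/\sqrt d$, and this gap outweighs any difference in costs. Each such epoch is therefore followed by the modification of a new feature, so $\cV_{\tau(d)}=\reals^d$.
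\end{proof}

\section{Conclusion}

Both recovery guarantees of~\cite{BLWZ} hold on a single event, on which the normal equations are close to their conditional expectations. In Theorem~\ref{thm:recovery}, the particular form of the agents' best responses matters only for the lower bound~\eqref{eq:compensator} on their conditional second moments. For richer cost models, an analogue of that inequality is a natural first thing to look for.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

\subsection{Preliminaries}

We write $\E_t$ for the expectation conditional on everything that precedes the arrival of agent $t$, including the vector posted to him. We use the Azuma--Hoeffding inequality in its standard maximal form.\footnote{For the partial sums $S_\tau$ in the lemma, Hoeffding's lemma gives $\E[e^{sS_T}]\le e^{Ts^2b^2/2}$. The stated form is Doob's maximal inequality for the submartingale $e^{sS_\tau}$, with $s=\pm\eta/(bT)$. The case $b=0$ is trivial.}

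\begin{lemma}[\cite{Hoeffding,Azuma}]\label{lem:azuma}
Let $W_1,\dots,W_T$ be real random variables such that $|W_t|\le b$ and $W_t$ is determined by the end of round $t$. For every $\eta>0$,
\[
\Pr\left[\max_{\tau\le T}\Big|\sum_{t\le\tau}\big(W_t-\E_t[W_t]\big)\Big|>b\eta\right]\le2e^{-\eta^2/(2T)}.
\]
\end{lemma}

\subsection{Main Proof}

Define
\[
G_\tau=\sum_{t\le\tau}\barx_t\barx_t^\top,\qquad
M_\tau=\sum_{t\le\tau}\E_t[\barx_t\barx_t^\top],\qquad
g_\tau=\sum_{t\le\tau}\varepsilon_t\barx_t.
\]

\paragraph{Conditional moments.} Given the past, $\Delta_t$ is a function of the agent's type, and so is independent of each of the centered variables $x_t$ and $\varepsilon_t$. Together with $\E[\varepsilon_t\mid x_t]=0$, this gives
\[
\E_t[\varepsilon_t\barx_t]=0,\qquad
\E_t[\barx_t\barx_t^\top]=\Sigma+\E_t[\Delta_t\Delta_t^\top].
\]
The last matrix is diagonal and nonnegative, because an agent modifies only one feature. If $k\in D_{\tau(E)}$, then $k$ is the choice of some type $i$ in one of the first $E$ epochs. In each of the $n$ rounds of that epoch, the $k$-th diagonal entry is at least $\pi^i(B^i/c^i(k))^2\ge\rho$. Summing over the $\tau(E)\ge n$ rounds, we obtain
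\begin{equation}\label{eq:compensator}
M_{\tau(E)}\succeq n\left(\Sigma+\rho P_{D_{\tau(E)}}\right)
\end{equation}
in the positive semidefinite order.

\paragraph{The martingale.} Let $\eta=2\sqrt{T\log(2d/\delta)}$. Since $|\barx_t(k)|\le R$, Lemma~\ref{lem:azuma} applies to each entry of the $d\times(d+1)$ martingale $(G_\tau-M_\tau,\,g_\tau)$. Except with probability $d(d+1)\cdot2(\delta/(2d))^2\le\delta$, we therefore have
\begin{equation}\label{eq:event}
\left|(G_\tau-M_\tau)(j,k)\right|\le R^2\eta
\quad\text{and}\quad
|g_\tau(k)|\le R\sigma\eta
\qquad\text{for all }j,k\in[d],\ \tau\le T.
\end{equation}
Assume~\eqref{eq:event} from now on.

\paragraph{The normal equations.} Fix $E$ with $\tau=\tau(E)\le T$, and write $z=z_E$. For $t\le\tau$ we have $\barx_t\in\cV_\tau$, so the residual $\barx_t^\top\hatb_E-\bary_t$ equals $\barx_t^\top z-\varepsilon_t$. The normal equations $\sum_{t\le\tau}\barx_t(\barx_t^\top\hatb_E-\bary_t)=0$ thus say that $G_\tau z=g_\tau$. Using~\eqref{eq:lambda} and~\eqref{eq:compensator} on the left, and~\eqref{eq:event} with $\|z\|_1\le\sqrt d\,\|z\|_2$ on the right,
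\[
\lambda n\|z\|_2^2
\;\le\; z^\top M_\tau z
\;=\; z^\top(M_\tau-G_\tau)z+z^\top g_\tau
\;\le\; dR^2\eta\,\|z\|_2^2+\sqrt d\,R\sigma\eta\,\|z\|_2.
\]
The hypothesis on $n$ is exactly $dR^2\eta\le\lambda n/2$. Hence
\[
\|z\|_2\le\frac{2\sqrt d\,R\sigma\eta}{\lambda n}=r.
\]
Finally, for $k\in D_\tau$ we have $e_k\in\cV_\tau$, so $\hatb_E(k)-\beta^*(k)=z(k)$. This gives the first inequality of the theorem. \qed

\section{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

Algorithm~\ref{alg:ties} returns least-squares solutions, so we may work on the event of Theorem~\ref{thm:recovery}. It suffices to show that $\cV_{\tau(d)}=\reals^d$, for then $z_E=\hatb_E-\beta^*$ for all $E\ge d$.

Suppose otherwise, and let $1\le E<d$. The observations of the first $E$ epochs lie in the proper subspace $\cV_{\tau(d)}$, so the learner posts $\hatb_E=\beta_E+\alpha v$. As $\beta_E$ is the shortest vector on the line $\beta_E+\reals v\subseteq LSE(\tau(E))$, it is orthogonal to $v$. Hence $\|\hatb_E\|_2\ge\alpha$, and some feature $j$ has $|\hatb_E(j)|\ge\alpha/\sqrt d\ge\gamma(1+r)$. The feature $k$ chosen by an agent of type $i$ in epoch $E+1$ is at least as attractive to him as $j$, so
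\[
|\hatb_E(k)|\ge\frac{c^i(k)}{c^i(j)}\,|\hatb_E(j)|>1+r.
\]
Since $|\beta^*(k)|\le1$, the error of $\hatb_E$ on feature $k$ exceeds $r$. By Theorem~\ref{thm:recovery}, $k\notin D_{\tau(E)}$.

Thus some feature is modified in epoch $1$, and a new one in each of epochs $2,\dots,d$. It follows that $D_{\tau(d)}=[d]$ and $\cV_{\tau(d)}=\reals^d$, a contradiction. \qed

\end{document}
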